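# The Power of Hill-Climbing in Theory Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory revision systems usually hill-climb: they change one rule or antecedent at a time, as long as this lowers the training error. Greiner showed that optimal revision is intractable, and gave this as a reason to accept a local optimum. This paper asks how much hill-climbing loses against other *efficient* methods.

We consider propositional Horn theories that classify fully specified cases. Given any such theory and any efficient learner, a randomized polynomial-time procedure rewrites the theory using auxiliary atoms. The procedure sees no data and changes no answer. We prove that, with high probability, *every* hill-climb that deletes rules and antecedents from the rewritten theory ends within ε of the error that the learner guarantees. Label noise may be arbitrary. The sample must be polynomially larger than the learner's and contain no repeated case, which a few random dummy attributes ensure for any distribution. In the noise-free PAC setting, the hill-climber may also make additions of bounded length whenever no deletion helps.

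The result fails if additions may come first, if each step must be a significant improvement, or if cases may be partially specified. Some increase in sample size is also unavoidable.

**Keywords** theory revision, computational learning theory, hill-climbing, agnostic learning

## 1 Introduction

A faulty rule base can be repaired by a very simple loop. Try changing one rule or one antecedent, keep the change if fewer training cases are misclassified, and stop when no change helps. Greiner [Gre99] proved that the best revision of a Horn theory is hard to find and hard to approximate. He concluded that it is sensible to accept the local optimum that this loop produces.

That argument shows that every efficient method falls short of the optimum. It does not say whether hill-climbing falls further short than the others. One would expect it to. The loop sees the data only through an error count, cannot cross a plateau, and has no memory other than the theory. Methods such as Gaussian elimination or linear programming seem far beyond its reach.

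We show that, for classification, this weakness lies in how the initial theory is written. Every theory $T_0$ has an equivalent form from which the loop, using deletions alone, is as accurate as any given efficient learning or revision algorithm, provided it gets a polynomially larger sample without repetitions. It does not matter how the loop chooses among improving deletions. The choices may even be made by an adversary who knows the theory, the sample and the distribution.

Section 2 defines the model. Section 3 states the main theorem and describes the rewriting. It also shows that one rewriting can serve for all learners of bounded complexity, and that hill-climbing captures polynomial-time PAC learning. Section 4 shows that several natural strengthenings are false. The proofs are in the appendix.

**Related Results:** Earlier **guarantees for theory revision** concern purpose-built algorithms. These include exhaustive search over a constant number of edits [Gre99], probabilistically guided repair [KFS94], tractable cases of patching [AK98], and algorithms that question an oracle [GSST04, GS05]. The PALO algorithm [Gre96] hill-climbs using statistical tests, and guarantees an approximate local optimum.

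Valiant's **evolvability** [Val09] models hill-climbing on approximate expected error. It is no stronger than statistical query learning [Kea98], and so cannot learn parities. Feldman [Fel08] characterized it by a simulation in which the current representation records the progress of a learning algorithm. We borrow that idea. He also showed that, with 0–1 loss, even conjunctions are not evolvable over all distributions [Fel11]. Our hill-climbers escape these bounds because they use exact error counts on a fixed sample.

The closest work is on the **universality of gradient descent**. Abbe and Sandon [AS20] proved that stochastic gradient descent on a specially initialized network can emulate any efficient learner. Abbe et al. [AKM+21] extended this to mini-batch and full-batch descent with sufficiently precise gradients. The plan of copying examples into the parameters and running the learner in fixed wiring is theirs. Their setting supplies real-valued gradients and a prescribed update. In ours, every step must strictly lower the number of mistakes, every edit moves all answers in one direction, an adversary orders the steps, and the initial answers are prescribed. The construction that meets these conditions is our contribution.

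We also use three standard tools: polynomial hashing [WC81], triple redundancy [vN56], and the monotone simulation of slice functions [Ber82].

## 2 Framework

A *case* is a string $x\in\{0,1\}^n$. As in [Gre99, Section 3], it is posed as the Horn query
$$\mathtt{y}\ \text{:-}\ \mathtt{x}_1^{\pm},\ldots,\mathtt{x}_n^{\pm},$$
which lists $\mathtt{x}_i^+$ if $x_i=1$ and $\mathtt{x}_i^-$ otherwise. A *theory* $T$ is a set of propositional definite clauses. Initial theories have no attribute atom as a head. We write $T(x)=1$ if $T$ entails the query and $T(x)=0$ otherwise. The size $|T|$ counts occurrences of atoms. Two theories are *equivalent* if they agree on every case.

An *example* is a case with a label in $\{0,1\}$. Examples come from a distribution $D$, and the label need not be a function of the case. The *sample* $S$ consists of $M$ independent examples. We write $\mathrm{Err}(T)$ for the probability of a mistake under $D$, and $\mathrm{Err}_S(T)$ for the fraction of mistakes on $S$.

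Let $\rho_M(D)$ be the probability that some case occurs twice in $S$. Appending $\lceil\log_2(M^2/\delta)\rceil$ fresh random bits to each case, in training and in use, makes this at most $\delta$ for every $D$.

### 2.1 Hill-Climbing

We use the four transformations of [Gre99]: delete a rule, delete an antecedent, add a rule, and add an antecedent. Additions introduce no new atoms. The *gain* of a change is the amount by which it lowers the number of mistakes on $S$.

**Definition 1** A *deletion climb* is a sequence of single deletions, each with positive gain, that ends at a theory where no deletion has positive gain. A *deletion-first climb* may also make single additions with positive gain, but only at theories where no deletion has positive gain.

Every climb has at most $M$ steps. The definition covers steepest descent over deletions, first improvement, and every other rule for choosing among improving deletions.

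### 2.2 Learners

An *$m$-example learner* is a Boolean circuit $A$ whose inputs are $m$ examples, some random bits, and a case to classify. Fixing the examples and the random bits gives its *hypothesis* $h$. Every polynomial-time algorithm with efficiently evaluable hypotheses yields such circuits of polynomial size. This includes revision algorithms, with $T_0$ built in. Define
$$\mathrm{Succ}(A,D,\alpha)=\Pr[\,\mathrm{Err}(h)\le\alpha\,],$$
where the $m$ examples are drawn independently from $D$.

## 3 Universality

### 3.1 Main Results

**Theorem 1** *There are a polynomial $M_0(m,n,1/\epsilon,1/\delta)$ and a randomized rewriting algorithm with the following properties. The algorithm takes a theory $T_0$, an $m$-example learner $A$, numbers $\epsilon,\delta\in(0,1)$, and a sample size $M\ge M_0$. In time polynomial in $|T_0|$, $|A|$ and $M$, it returns an acyclic theory $T$ that is equivalent to $T_0$ and has at most four antecedents per rule.*

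*For every $D$ and every $\alpha\ge0$, with probability at least*
$$\mathrm{Succ}(A,D,\alpha)-\delta-\rho_M(D)\tag{1}$$
*over $T$ and $S$, every deletion climb from $T$ ends at a theory whose true error and training error are both at most $\alpha+\epsilon$.*

The theorem applies equally to agnostic, noise-tolerant and distribution-specific learners. For example, if $A$ searches all revisions of $T_0$ of constant cost, then every climb ends near the error of the best such revision.

Call a family of distributions *efficiently learnable* if an algorithm running in time polynomial in $n$, $1/\epsilon$ and $1/\delta$ reaches error $\epsilon$, with probability $1-\delta$, on each member. Its hypotheses may be arbitrary circuits. Noise-free PAC learning of polynomial-size concepts is the usual instance. In this setting we can allow all four transformations.

**Corollary 1.1** *Fix an efficiently learnable family. For every $T_0$, $K$, $\epsilon$ and $\delta$, there are a sample size $M$ and a randomized equivalent rewriting $T$, with $M$ and the rewriting time polynomial in $n,|T_0|,K,1/\epsilon,1/\delta$, such that the following holds. For each $D$ in the family, with probability at least $1-\delta-\rho_M(D)$, every deletion-first climb from $T$ that adds only rules with at most $K$ antecedents ends with error at most $\epsilon$.*

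Conversely, a deletion climb takes polynomial time. So, once rewriting and dummy attributes are allowed, hill-climbing learns exactly the efficiently learnable families.

The rewriter need not know which learner is best. Fix an enumeration of randomized programs. Call a program *$t$-bounded* if it is among the first $t$ and, given $T_0,\epsilon,\delta$ and a stream of examples, it outputs a circuit within $t$ steps.

**Corollary 1.2** *Theorem 1 remains true with a number $t$ in place of $A$, with $M_0$ and the running time polynomial in $t$. The one resulting theory $T$ satisfies the guarantee (1) for every $t$-bounded program $A$.*

### 3.2 Switch Circuits

We first remove the syntax of Horn clauses from the problem.

**Definition 2** A *switch circuit* $F(x,u)$ has as inputs a case $x$ and bits $u_1,\ldots,u_W$, called *switches*. Each switch has a *direction*, 0 or 1. The circuit is built with AND and OR gates from the literals of $x$, the switches of direction 1, and the negations of the switches of direction 0.

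A *switch climb* starts with all switches unset, that is, equal to 0. Each step sets or resets one switch, and has positive gain. The climb ends at a state where setting a switch never has positive gain.

Setting a switch of direction $b$ can change answers only to $b$.

**Lemma 1** *From a switch circuit $F$ and a sample size $M$, one can build in polynomial time an acyclic theory $T$, with at most four antecedents per rule, that computes $F(\cdot,0)$. Every deletion climb from $T$ computes the same sequence of classifiers as some switch climb. Over all samples of size $M$, deletion climbs reach at most $(2M+4)^W$ theories, up to renaming auxiliary atoms.*

**Theorem 2** *The guarantee of Theorem 1 holds for the switch climbs of a polynomial-time constructible random switch circuit $F$ with $F(\cdot,0)=T_0(\cdot)$. Its number of switches is polynomial in $m,n,1/\epsilon,1/\delta$ and does not depend on $M$.*

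Theorem 2 does not depend on the logical setting. It says that single-bit local search on the 0–1 training loss, from a fixed starting point, is universal on samples without repetitions.

### 3.3 The Construction

The circuit uses a small random part of the sample to pay for its own operation. Each bookkeeping step is tied to the correction of one training example. This reward makes a harmless step improving, but cannot pay for a step that breaks another example. The difference lets the circuit read examples bit by bit. It then offers the learner's hypothesis to the hill-climber.

The construction depends on a large power of two $k$, a small power of two $\lambda$, and numbers of gadgets. These are fixed in the appendix.

**Cells.** Embed the cases in a large field of characteristic two. Let $H$ be a random polynomial of degree less than $M$ over this field. Its values on any $M$ distinct cases are independent and uniform.

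A *cell of measure $\mu$* consists of the cases that $H$ maps into a fixed set containing a fraction $\mu$ of the field. All cells below are disjoint. The cases in no cell form the *main region*. Let $M'$ be the power of two with $12M\le M'<24M$.

**Events and gadgets.** An *event* has a direction and a collection of *gadgets*. Every event except one, the *root*, also has a *prerequisite*, which is an event of the opposite direction. The root's prerequisite is regarded as always on. The *dependents* of $e$ are the events whose prerequisite is $e$.

A gadget for an event of direction $b$ has a *side* $a\in\{0,1\}$. Its depth is $d=2$ if $a=b$, and $d=3$ otherwise. It owns:

- switches $u_1,\ldots,u_d$, whose directions alternate starting from $1-a$, so that the *final switch* $u_d$ has direction $b$;
- cells $C_1,\ldots,C_{d-1}$ of measure $1/M'$, and a *final cell* $C_d$ of measure $\lambda/M'$.

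An event is *on* when at least two of its gadgets have their final switch set.

Let $B_j=\{x\in C_j\cup\cdots\cup C_d: T_0(x)=a\}$. When the gadget is at *level* $\ell$, the answers on its cells are obtained from those of $T_0$ by reversing them on $B_1$, reversing them again on $B_2$, and so on through $B_\ell$. The level is the largest $\ell$ such that $u_1,\ldots,u_\ell$ are all set, with one exception:

> If all $d$ switches are set while the event's prerequisite is off, the level is $d-2$.

Thus a premature final step forfeits the gain of the step before it.

**Probes.** For each label $b$ and each $j=1,\ldots,k^3$, there is a cell $P_{j,b}$ of measure $1/(k^2M')$, called a *probe*. An example is *caught* if it lies in a probe of its own label.

The events are listed in Table 1. There $R$ is the set of read events, $r=|R|=4nk^3$, and $e^{[b]}$ is whichever of $e$ and $\mathrm{echo}(e)$ has direction $b$.

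| Event | Range | Direction | Prerequisite |
|---|---|---|---|
| root | | $0$ | none |
| $\mathrm{echo}(e)$ | $e\in R$ or $e=\mathrm{root}$ | opposite to $e$ | $e$ |
| $\mathrm{arm}(P)$ | $P=P_{j,b}$ | $b$ | $\mathrm{root}^{[1-b]}$ |
| $\mathrm{read}(P,i,v)$ | $P=P_{j,b}$, $i\le n$, $v\in\{0,1\}$ | $1-b$ | $\mathrm{arm}(P)$ |
| $\mathrm{copy}(c,b,e)$ | $1\le c\le r$, $b\in\{0,1\}$, $e\in R$ | $b$ | $e^{[1-b]}$ |

*Table 1: The events*

The answer on a case $x$ in $P=P_{j,b}$ is $1-b$ if some $\mathrm{read}(P,i,x_i)$ is on. Otherwise it is $b$ if $\mathrm{arm}(P)$ is on, and $T_0(x)$ if not.

**Decoding.** A set $Z\subseteq R$ *names* the example $(x,b)$ at $P=P_{j,b}$ if its reads at $P$ are exactly the $n$ events $\mathrm{read}(P,i,1-x_i)$. Let $h_Z$ be the hypothesis of $A$ on the first $m$ examples that $Z$ names, in order of $(j,b)$. If there are too few, pad the list with a fixed example. The random bits of $A$ are drawn once and built into the circuit.

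**The main region.** For each $a\in\{0,1\}$ there is a *base switch* of direction $1-a$. When set, it changes the answer to $1-a$ on the cases of the main region with $T_0(x)=a$.

The result then passes through *layers* $(c,b)$, in the order $(1,0),(1,1),\ldots,(r,0),(r,1)$. Let $Z$ be the set of reads $e$ for which $\mathrm{copy}(c,b,e)$ is on. Layer $(c,b)$ overwrites the answer with $b$

- nowhere, if $|Z|<c$;
- wherever $h_Z(x)=b$, if $|Z|=c$;
- throughout the main region, if $|Z|>c$.

An adversary can make the low layers act on incomplete readings. The complete reading is larger than any other that can occur, however, so its two layers override the rest.

## 4 Limits

### 4.1 Additions

Greiner's sample bounds give a statistical reason to prefer deletions to additions. Corollary 1.1 also depends on this preference.

**Observation 1** *Let the initial theory $T$ answer 0 on every case, and let $S$ have no repeated case. Then some sequence of rule additions, each with positive gain, ends at a theory that has training error zero and answers 1 only on the positive cases of $S$.*

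So if rules with $n$ antecedents may be added at any time, no rewriting of the empty theory prevents rote memorization.

### 4.2 Significant Steps and Sample Size

Let $n$ be even, let $q=2^{n/2}$, and view cases as points of $\mathbb F_q^2$. For a non-vertical line $\ell$, let $D_\ell$ give either a uniform point on $\ell$ labeled 1 or a uniform point off $\ell$ labeled 0, with equal probability. Two points determine a line, so $O(\log(1/\delta))$ examples suffice to learn $\ell$ exactly. Feldman and Xiao [FX15] used lines for a similar purpose in private learning.

**Theorem 3** *Fix any theory $T$ and any $\gamma>0$, and choose $\ell$ uniformly.*

*(a) With probability at least $1-(|T|+1)/(q\gamma^2)$, the theory $T$ and all theories one deletion from it have error within $\gamma/2$ of $1/2$ under $D_\ell$.*

*(b) With probability at least $1-4(|T|+1)^M/q$, every theory within $M$ deletions of $T$ has error above $1/4$ under $D_\ell$.*

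By (a), for most lines, a hill-climber that accepts only deletions lowering the true error by an inverse polynomial never leaves a theory of polynomial size. The power in Theorem 1 therefore comes from steps that a significance test would reject as overfitting.

By (b), deletion climbs need $\Omega(n/\log|T|)$ examples on a task where other learners need a constant number. So $M_0$ must depend on $n$ as well as on $m$.

### 4.3 Partially Specified Cases

Now let a query be $\mathtt y$ :- $X$, where $X$ is an arbitrary subset of $n$ atoms. A theory can no longer test that an atom is absent.

**Theorem 4** *There is a randomly chosen distribution of such queries, labeled by a disjunction of atoms, with the following property. Let $T$ be any fixed theory of polynomial size that answers 1 to every such query, and let $n\le M\le\mathrm{poly}(n)$. Then $\mathrm{Err}(T)\ge1/3$. With probability $1-o(1)$, the sample has no repeated query and no deletion has positive gain.*

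Disjunctions are efficiently learnable, so Theorem 1 does not extend to arbitrary Horn queries.

### 4.4 Comments

**Relation to the hardness results:** Theorem 1 compares hill-climbing with efficient algorithms, not with the optimal revision. It is therefore consistent with the intractability results of [Gre99].

**What is not claimed:** The rewritten theory is engineered, and the polynomials are large. Nothing here says that a hand-written theory behaves well. Theorem 1 also covers only the local optima reachable from $T$.

## 5 Conclusion

Hill-climbing was adopted in theory revision as a concession to intractability. For the classification of fully specified, unrepeated cases, it concedes at most polynomial factors to any other efficient method, provided the initial theory may be rewritten and deletions are tried first. The rewriting changes no answer, needs no data, and can be independent of the learner it must match.

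In this setting, a limitation of deletion climbs must therefore come from the syntax of the initial theory, from limited data, or from a difficulty that all efficient learners share. It remains open whether the sample overhead can be brought close to the bound of Theorem 3(b), and whether repeated cases can be handled without dummy attributes.

## A Proofs

### Proof of Lemma 1

Assume all gates are binary. Each switch gets an atom $s$.

- For direction 0, include the fact $s$. This atom represents the negation of the switch. Deleting the fact sets the switch.
- For direction 1, include the rules $s$ :- $f_{s,j}$ for $j=0,\ldots,M$, where no rule concludes $f_{s,j}$. Deleting one of these antecedents sets the switch, and deleting the resulting fact resets it. Deleting an unedited rule changes no answer. Neither does deleting an antecedent while the switch is set.

Each node $v$ of the circuit gets three atoms $v^1,v^2,v^3$. For all $t\in\{1,2,3\}$ and all $1\le i<j\le3$, include:

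- $v^t$ :- $a$, if $v$ is an input represented by the atom $a$;
- $v^t$ :- $w^i,w^j,z^i,z^j$, if $v=w\wedge z$;
- $v^t$ :- $w^i,w^j$ and $v^t$ :- $z^i,z^j$, if $v=w\vee z$;
- $\mathtt y$ :- $v^i,v^j$, if $v$ is the output.

These rules compute $F$. A single deletion in a rule for $v^t$ leaves the other two copies of $v$ correct. If $v$ is true, those two copies suffice for every later node. If $v$ is false, no pair of its copies is true. So no answer changes. A single deletion in a rule for $\mathtt y$ also changes no answer, since the three copies of the output agree.

Such deletions have gain zero and are never made. Every step of a deletion climb therefore sets or resets a switch. There are at most $M$ steps, so an unset switch can always be set by one deletion. Hence the climb ends only when setting a switch has no positive gain.

Finally, up to renaming, the rules for a switch are determined by the number of unedited rules and by whether the fact is present. This gives at most $2M+4$ possibilities per switch. □ (Lemma 1)

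### Proof of Theorem 2

**Parameters.** Put $\delta'=\delta/8$, $\eta=\epsilon/8$ and $\kappa(\xi)=(\xi/200)^5$. Assume $m\ge1$, and let $k$ be the least power of two with $k\ge100m/\delta'$. This fixes the number $E$ of events. Put
$$L=\lceil\ln(2E/\delta')\rceil,\qquad \eta'=\frac{\delta'\kappa(\eta)}{8L},$$
and let $\lambda$ be the largest power of two with $\lambda\le\delta'\kappa(\eta')/(8EL)$.

For each side, every event has two *batches* of gadgets. A batch has $\lceil L/(\lambda\kappa(\xi))\rceil$ gadgets, where $\xi=\eta$ for the root and $\xi=\eta'$ for every other event. The total number $\Gamma$ of gadgets and the number $W$ of switches satisfy
$$\Gamma\le\frac{8EL}{\lambda\kappa(\eta')},\qquad W\le3\Gamma+2.$$
Choose the polynomial $M_0$ to be at least
$$\max\left\{\frac{2(\Gamma+k)}{\delta'\eta'},\ \ \frac{8}{\epsilon^2}\ln\frac{2(2^W+2^r)}{\delta'}\right\}.\tag{2}$$
None of these quantities depends on $M$.

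Take the smallest field of characteristic two with at least $\max\{2^n,k^2M'/\lambda\}$ elements, and define the cells by intervals of bit strings. Their total measure is at most $(3\Gamma+2k)/M'\le(\Gamma+k)/M\le1/2$. Note also that $\eta'M\ge8$.

**Step 1: $F$ is a switch circuit of polynomial size.** Conditions on $x$ alone, such as membership in a cell or the value of $T_0(x)$, have polynomial-size circuits. Their negations can be pushed to the literals of $x$. Whether an event is on is a monotone function of switches of its own direction.

Consider a gadget, and let $p$ say that its prerequisite is on. The gadget reverses the answer on $x\in B_1$ exactly when
$$u_1\wedge\neg\big(u_2\wedge([x\in B_2]\vee\neg p)\big)\qquad(d=2),$$
$$u_1\wedge\neg\big(u_2\wedge[x\in B_2]\wedge\neg(u_3\wedge([x\in B_3]\vee\neg p))\big)\qquad(d=3).$$
The signs of the $u_j$ alternate, as their directions do. The sign of $p$ is opposite to that of $u_d$, as its direction is. So De Morgan's laws put these formulas in the required form.

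Every other operation overwrites an answer with $b$ under some condition $\varphi$. This is an OR with $\varphi$ if $b=1$, and an AND with $\neg\varphi$ if $b=0$. It suffices that $\varphi$ have a small circuit that is monotone in switches of direction $b$ and uses no others. This is immediate for arms, reads and base switches.

For layers we use the device of [Ber82]. Take a circuit for $[h_Z(x)=b]$, push its negations to the inputs, and replace each input $[e\notin Z]$ by $[\,|Z\setminus\{e\}|\ge c\,]$. Call the result $C^*$. The replacement is exact when $|Z|=c$. Hence the layer's condition is
$$[\,|Z|>c\,]\ \vee\ \big([\,|Z|\ge c\,]\wedge C^*\big),$$
and thresholds have monotone circuits of polynomial size.

With all switches unset, every gadget is at level 0 and every event is off. Thus $F(\cdot,0)=T_0(\cdot)$.

**Step 2: properties of the hash function.** Fix a sample with no repeated case. For a gadget, let $V_\ell$ be the gain of level $\ell$ over level 0. Call the gadget *live* if $V_0<V_1<\cdots<V_d$. Call the sample *$\xi$-mixed* if, for some side $a$, each label occurs on at least $\xi M$ examples with $T_0(x)=a$.

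We claim that, with probability at least $1-6\delta'$ over $H$, all of the following hold.

- **(G1)** At most $\eta'M/2$ examples lie in cells.
- **(G2)** No final cell contains two examples, and neither does any union $P_{j,0}\cup P_{j,1}$.
- **(G3)** At least $m$ examples are caught.
- **(G4)** If the sample is $\eta$-mixed, the root has two live gadgets. If it is $\eta'$-mixed, every other event has two live gadgets.
- **(G5)** If the sample is not $\eta'$-mixed, the root has no live gadget.

*For (G1):* The expected number of examples in cells is at most $\Gamma+k$. By Markov's inequality and (2), the failure probability is at most $\delta'$.

*For (G2):* Take a union bound over pairs of examples. It gives at most $\Gamma\lambda^2\le\delta'$ for final cells, and at most $1/k\le\delta'$ for probes.

*For (G3):* Each example is caught independently with probability $k/M'$. The mean number caught is at least $k/24\ge2m$. By Chebyshev's inequality, the failure probability is at most $96/k\le\delta'$.

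*For (G4):* Suppose a gadget has exactly two examples in each $C_j$ with $j<d$, and exactly one in $C_d$. Suppose also that these examples have $T_0(x)=a$, and that those in $C_j$ are labeled with the direction of $u_j$. Counting corrected and broken examples gives $V_\ell=\ell$, so the gadget is live.

Take a batch with parameter $\xi$, on a side that witnesses that the sample is $\xi$-mixed. Reveal the contents of its gadgets one at a time, stopping if more than $\eta'M/2$ examples have appeared. Before each gadget is revealed, at least $\xi M/2$ examples of each label remain on that side. The remaining examples fall independently. Each falls in a given unrevealed cell of measure $\mu$ with probability between $\mu$ and $2\mu$.

For $d=3$, there are at least $(\xi M/4)^5/4$ ways to choose the examples of the pattern above. Each choice falls in the right cells with probability at least $\lambda/(24M)^5$. All other examples miss the gadget with probability at least $1-6M/M'\ge1/2$. The gadget is therefore live with conditional probability at least
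$$\lambda(\xi/96)^5/8\ \ge\ \lambda\kappa(\xi).$$
For $d=2$, the same calculation gives the larger bound $\lambda(\xi/96)^3/4$.

So the probability that (G1) holds and this batch has no live gadget is at most $e^{-L}$. At most $2E$ batches matter, for a total of at most $\delta'$.

*For (G5):* A live gadget has $V_d>V_{d-1}>V_{d-2}$. It therefore contains two examples of its side with different labels, one of them in its final cell. If the sample is not $\eta'$-mixed, each side has at most $2\eta'M^2$ ordered pairs with different labels. Each gadget is then live with probability at most
$$2\eta'M^2\cdot(\lambda/M')\cdot(3/M')\le\lambda\eta'.$$
The root has at most $8L/(\lambda\kappa(\eta))$ gadgets, for a total of at most $\delta'$.

For Steps 3–5, assume (G1)–(G5) and fix an arbitrary switch climb.

**Step 3: how events behave.** Changing a non-final gadget switch affects only its own gadget. Changing a final switch may also turn its event on or off. In that case it can affect two further places: the gadgets of the event's dependents, and a probe or the main region. The gain on probes and the main region is called the *direct gain*.

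*Claim 1. Setting a final switch gains at most 1 in its own gadget, and at most 0 there if the prerequisite is off. Turning an event on has non-negative gain in the gadgets of its dependents.*

Consider a gadget in which $u_{d-1}$ is set. The step that set it had positive gain, so it raised the level from $d-2$ to $d-1$ or $d$. Hence $\max(V_{d-1},V_d)\ge V_{d-2}+1$. By (G2), $|V_d-V_{d-1}|\le1$. Therefore
$$V_{d-1}\ge V_{d-2}\quad\text{and}\quad V_d\ge V_{d-2}.\tag{3}$$
Setting $u_d$ changes the level only if all the other switches are set. The level then moves from $d-1$ to $d$ if the prerequisite is on, and to $d-2$ if it is off. Turning the prerequisite on changes the level only if all $d$ switches are set, and it then moves from $d-2$ to $d$. The claim follows from (3) and (G2).

*Claim 2. No final switch of an event is set before its prerequisite has been on. In particular, the step that first turns an event on changes nothing in the gadgets of its dependents.*

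The first step that sets a final switch of $e$ leaves $e$ off, because two such switches are needed. So this step affects only one gadget. By Claim 1, it has positive gain only if the prerequisite is on.

*Claim 3. If the root is ever on, it has two live gadgets.*

Consider the steps up to and including the one that first turns the root on. By Claim 2, any such step in a gadget of the root affects only that gadget. So $u_j$ can be set only while $u_1,\ldots,u_{j-1}$ are set. The first setting of $u_j$ thus precedes the first setting of $u_{j+1}$, and raises the level from $j-1$ to $j$. This gives $V_j>V_{j-1}$. The two gadgets whose final switches turn the root on are therefore live.

*Claim 4. Suppose $e$ has two live gadgets and its prerequisite is on at the end of the climb. Then either $e$ is on at the end, or turning it on would have negative direct gain.*

If $e$ is off, one of its live gadgets has its final switch unset. All the other switches of that gadget are set, since otherwise setting the first unset one would have positive gain. Setting the final switch therefore has positive gain in that gadget. By Claim 1, it loses nothing in the gadgets of dependents. As the climb has ended, this step must turn $e$ on with negative direct gain.

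**Step 4: the probes are read correctly.** By (G2), each probe $P=P_{j,b}$ holds at most one example. Define $R^*\subseteq R$ one probe at a time.

1. If $P$ holds $(x,b)$, include the $n$ events $\mathrm{read}(P,i,1-x_i)$.
2. If $P$ is empty, or holds $(x,1-b)$ with $T_0(x)=b$, include all $2n$ reads at $P$.
3. If $P$ holds $(x,1-b)$ with $T_0(x)=1-b$, include none.

The set $R^*$ does not depend on the climb, and it names exactly the caught examples.

*Claim 5. No read outside $R^*$ is ever on.*

In case 1, consider the first step that turns on some $\mathrm{read}(P,i,x_i)$. By Claim 2, it does not affect the gadgets of dependents. If $\mathrm{arm}(P)$ is on, the step changes the answer on $x$ from $b$ to $1-b$. It loses 1 there, and gains at most 1 in its own gadget. If $\mathrm{arm}(P)$ is off, both its direct gain and its gain in its own gadget are at most 0. Either way the total gain is not positive, a contradiction.

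Case 2 excludes no read.

In case 3, consider the first step that turns on $\mathrm{arm}(P)$. By Claim 2, no read at $P$ has a final switch set. The step breaks the answer on $x$ and gains at most 1 elsewhere, so it is never taken. By Claim 2 again, no read at $P$ is ever on.

*Claim 6. Suppose every event has two live gadgets. Then every read in $R^*$ is on at the end, as is its echo.*

Apply Claim 4 along the prerequisites. The root and all echoes have direct gain zero. In cases 1 and 2, arming a probe has non-negative direct gain. A read in $R^*$ either does not affect the example in its probe, or gives that example its correct label.

**Step 5: the final training error.** Let $h=h_{R^*}$, and let $g$ be the classifier at the end of the climb.

*Suppose first that the root has two live gadgets.* By (G5) the sample is $\eta'$-mixed, so by (G4) every event has two live gadgets. Put $c^*=|R^*|$, which is positive by (G3).

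By Claims 2 and 5, $\mathrm{copy}(c,b,e)$ can be on only if $e\in R^*$. So the layers with $c>c^*$ never act. Layer $(c^*,b)$ acts only when its set $Z$ equals $R^*$. It then acts exactly on
$$X_b=\{x\text{ in the main region}:h(x)=b\}.$$
The sets $X_0$ and $X_1$ are disjoint. Hence, whenever this layer acts, the circuit agrees with $h$ on $X_b$.

Suppose the layer does not act at the end. Then some $\mathrm{copy}(c^*,b,e)$ with $e\in R^*$ is off, although its prerequisite is on by Claim 6. By Claim 4, turning it on has negative direct gain. So doing this would activate the layer, and $h$ makes more training mistakes on $X_b$ than $g$ does.

In either case, $g$ makes no more training mistakes on $X_b$ than $h$ does. Summing over $b$ and using (G1),
$$\mathrm{Err}_S(g)\le\mathrm{Err}_S(h)+\epsilon/8.\tag{4}$$

*Now suppose the root does not have two live gadgets.* By Claims 2 and 3, no event is ever on. Only the base switches then affect the main region, and they act on disjoint sets. Each is set at the end exactly if setting it has positive gain. So on each side of the main region, $g$ gives a majority training label.

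By (G4), the sample is not $\eta$-mixed. Thus $g$ makes fewer than $\eta M$ mistakes on each side of the main region. With (G1), this gives
$$\mathrm{Err}_S(g)\le2\eta+\eta'/2\le3\epsilon/8.\tag{5}$$

**Step 6: the true error.** We first check that $h$ is trained on a fair sample. Generate the experiment as follows. Draw $S$, and independently draw uniform field elements $U_1,\ldots,U_M$. If the cases in $S$ are distinct, let $H$ be the polynomial of degree less than $M$ that maps the $i$th case to $U_i$. Otherwise draw $H$ afresh. In both cases $H$ is uniform given $S$, as required.

Let $J_i=j$ if $U_i$ lies in the interval of $P_{j,b}$, where $b$ is the label of the $i$th example. Let $J_i=\infty$ if there is no such $j$. All probes have the same measure, so $(J_1,\ldots,J_M)$ is independent of $S$. The first $m$ examples in the order of $(J_i,i)$ are therefore independent draws from $D$. The hypothesis of $A$ on them has error at most $\alpha$ with probability $\mathrm{Succ}(A,D,\alpha)$. When the cases are distinct and (G2) and (G3) hold, this hypothesis is $h$.

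Next, the $2^W+2^r$ classifiers $F(\cdot,u)$ and $h_Z$ are independent of $S$. By Hoeffding's inequality and (2), with probability at least $1-\delta'$, each has training error within $\epsilon/4$ of its true error.

All these events hold together with probability at least (1). When they do, (4) and (5) show that every switch climb ends with
$$\mathrm{Err}_S(g)\le\alpha+3\epsilon/8\quad\text{and}\quad\mathrm{Err}(g)\le\alpha+5\epsilon/8.$$
□ (Theorem 2)

### Proof of Theorem 1

Apply Lemma 1 to the circuit of Theorem 2. □ (Theorem 1)

### Proof of Corollary 1.1

Take a learner that reaches error $\epsilon'$ with probability $1-\delta/3$. Apply Theorem 1 with parameters $\epsilon'$ and $\delta/3$. Enlarge $M$ by a polynomial amount, if necessary, so that
$$W\ln(2M+4)+\ln(3/\delta)\le\epsilon M/32.$$
Put $N=|T|+2n+(K+1)M+1$. At each step of a climb there are fewer than $N^{K+3}$ possible transformations. Choose $\epsilon'$ so that
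$$2\epsilon'(K+3)\ln N\le\epsilon/32.$$
An inverse-polynomial $\epsilon'$ suffices, because $\ln N$ is logarithmic in $1/\epsilon'$ and the other parameters.

A deletion-first climb begins with a complete deletion climb. With probability at least $1-2\delta/3-\rho_M(D)$, every such beginning leaves at most $2\epsilon'M$ mistakes. At most $2\epsilon'M$ further steps can follow.

Renaming auxiliary atoms does not change the set of classifiers reachable in a given number of steps. So by Lemma 1, the final classifier lies in a set, determined by $T$, of size at most
$$(2M+4)^W\,N^{2\epsilon'M(K+3)}\ \le\ (\delta/3)\,e^{\epsilon M/16}.$$
Its training error is at most $2\epsilon'\le\epsilon/2$. By the Chernoff bound, a fixed classifier with true error above $\epsilon$ has such a training error with probability at most $e^{-\epsilon M/8}$. A union bound completes the proof. □ (Corollary 1.1)

### Proof of Corollary 1.2

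We use the standard universal learner; compare [GR97]. Run each of the first $t$ programs for $t$ steps on the first $t$ examples. Among the circuits they output, select the best on $O(\epsilon^{-2}\log(2t/\delta))$ further examples. By Hoeffding's inequality, with probability $1-\delta/2$ its error is within $\epsilon/2$ of the best of these circuits. Apply Theorem 1 to this learner with parameters $\epsilon/2$ and $\delta/2$. □ (Corollary 1.2)

### Proof of Observation 1

For each positive case in $S$, add its query as a rule. That rule fires on this case alone, so each step has gain 1. □ (Observation 1)

### Proof of Theorem 3

Fix a classifier $g$. Let $p$ be the fraction of the plane on which $g=1$, and let $p_\ell$ be the corresponding fraction of $\ell$. The heights of a random line at distinct abscissas are uniform and pairwise independent. So $p_\ell$ has mean $p$ and variance at most $1/(4q)$.

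The corresponding fraction of the points off $\ell$ is $(qp-p_\ell)/(q-1)$. Hence
$$\left|\mathrm{Err}(g)-\tfrac12\right|=\frac{q}{2(q-1)}\,|p_\ell-p|\le|p_\ell-p|.$$
By Chebyshev's inequality, this is at least $\beta$ with probability at most $1/(4q\beta^2)$.

A theory of size at most $|T|$ admits at most $|T|$ deletions. For (a), take $\beta=\gamma/2$ and a union bound over $|T|+1$ theories. For (b), take $\beta=1/4$ and a union bound over $(|T|+1)^M$ theories. □ (Theorem 3)

### Proof of Theorem 4

Choose a uniformly random set $Z$ of atoms, and give $X$ label 1 exactly when it meets $Z$. With probability $2/3$, an example is *sparse*: it contains each atom independently with probability $n^{-1/2}$. Otherwise it is *dense*: a uniform subset of the complement of $Z$. Dense examples have label 0, so $\mathrm{Err}(T)\ge1/3$.

A sparse example has label 0 with probability at most $e^{-\sqrt n/2}$. Two given examples coincide with probability $e^{-\Omega(\sqrt n)}$. So with probability $1-o(1)$, all sparse examples in $S$ have label 1 and no query is repeated.

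Fix a deletion. The resulting classifier $g$ is monotone in $X$. Let $\pi$ be the probability that $g=0$ on a sparse example.

*Suppose $\pi\le0.9$.* Averaged over $Z$, a dense example contains each atom independently with probability $1/4$. It can therefore be coupled to contain $\lfloor\sqrt n/4\rfloor$ independent sparse sets. If $g=0$ on the dense example, then $g=0$ on all these sets. This has probability $e^{-\Omega(\sqrt n)}$. So the deletion corrects no dense example, except with probability $Me^{-\Omega(\sqrt n)}$.

*Suppose $\pi>0.9$.* Score $+1$ for each dense example and $-1$ for each sparse example with $g=0$. When all sparse examples have label 1, the total score is an upper bound on the gain. The scores are independent, and each has mean below $1/3-0.6<-1/4$. By Hoeffding's inequality, the total is positive with probability at most $e^{-M/32}$.

A union bound over the at most $|T|$ deletions completes the proof. □ (Theorem 4)
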